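# Limits of clique inequalities and branch-and-cut for the minimum-adjacency vertex coloring problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-adjacency vertex coloring problem asks for a proper coloring with $t$ colors in which few edges receive consecutive colors. Delle Donne and Marenco solved small instances with cuts supported on cliques, and proposed searching for further cuts. In this work we show how much such cuts can achieve, with unit weights on the edges. The worst-case integrality ratio of their main relaxation is exactly 2 on proper interval graphs. On $n$-vertex interval graphs it is $\Theta(n/t)$ for every $t\ge4$, and all clique-supported inequalities together do no better. When $t$ is part of the input, the problem on interval graphs is $\mathcal{NP}$-hard to approximate within $n^{1-\varepsilon}$, even with $t^\gamma$ additional colors for an absolute constant $\gamma>0$. Unconditionally, branch-and-cut needs $2^{n^{\Omega(1)}}$ steps to reach this ratio on some interval graphs, even with all clique-supported inequalities, arbitrary split cuts and arbitrary split branching.

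*Keywords:* Frequency assignment, Adjacent colors, Integrality ratio, Branch-and-cut

## 1. Introduction

In a wireless network, antennas with overlapping coverage need different channels, and they still disturb each other when their channels are consecutive. Delle Donne and Marenco [1] modeled this situation by the *minimum-adjacency vertex coloring problem* and gave a branch-and-cut algorithm for it. Each of their cuts involves a single clique of the interference graph. Two families, the clique inequalities and the multi-consecutive colors clique inequalities, closed the gap at the root node in 92.5% of their test instances. They suggested looking for more families in order to solve larger instances.

In this work we study the limits of this approach. We concentrate on interval graphs, which represent antennas along a line. Ordinary coloring is easy on these graphs, and so is deciding whether all interference can be avoided. Any difficulty therefore comes from counting adjacent colors.

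If no interval contains another, the two families are always within a factor 2 of the optimum. For general interval graphs, one inequality on one maximum clique gives the ratio $4n/t$. Our main results show that, when $t$ may grow, the exponent of $n$ cannot be lowered. No polynomial algorithm lowers it unless $\mathcal P=\mathcal{NP}$, even with a few additional colors. Nor does any branch-and-cut run of $2^{n^\delta}$ steps, for a small $\delta>0$, that uses split cuts and arbitrary cuts from cliques or small subgraphs. We also show that on perfect graphs the clique-based bounds can stay arbitrarily far below the optimum after the number of colors is nearly doubled.

Section 2 defines the relaxations and reviews earlier work, and Section 3 determines their strength. Section 4 constructs the hard interval graphs, which Section 5 uses to bound the size of branch-and-cut trees. Section 6 gives final remarks and open questions.

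## 2. Problem formulation and linear relaxations

Let $G=(V,E)$ have $n$ vertices, $m$ edges and clique number $\omega$, and let $t\ge\chi(G)$. Colorings are always proper, and a *$t$-coloring* takes values in $[t]=\{1,\dots,t\}$. An *adjacency* is an edge whose endpoints receive consecutive colors. We write $\mathrm{opt}(G,t)$ for the least number of adjacencies in a $t$-coloring.

The model of [1] minimizes $\sum_{vw\in E}z_{vw}$ over the binary vectors $(x,z)$ satisfying

$$\sum_{c\in[t]}x_{vc}=1\qquad \forall v\in V,\tag{1}$$

$$x_{vc}+x_{wc}\le1\qquad\forall vw\in E,\ c\in[t],\tag{2}$$

$$x_{vc}+x_{wc'}\le1+z_{vw}\qquad\forall vw\in E,\ |c-c'|=1.\tag{3}$$

Let $PS(G,t)$ be the convex hull of these vectors. For a clique $K$, not necessarily maximal, put $x(K,c)=\sum_{v\in K}x_{vc}$, and let $z(K)$ be the sum of $z$ over the edges of $K$. The *clique inequalities* and the *multi-consecutive colors clique inequalities* can be written as

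$$x(K,c)\le1\qquad\forall c\in[t],\tag{4}$$

$$\sum_{c\in J}\bigl(x(K,c)+x(K,c+1)-1\bigr)\le z(K)\qquad\forall J\subseteq[t-1].\tag{5}$$

Taking $J=[t-1]$ and using (1) and (4), we obtain

$$z(K)\ge2|K|-t-1.\tag{6}$$

**Definition 1.** Let $\mathrm{lp}(G,t)$ be the minimum of the objective over the points of the unit cube satisfying (1), and (4)–(5) for all cliques. A valid inequality for $PS(G,t)$ is *clique-supported* if its variables belong to the vertices and edges of one clique. The *clique closure* $CL(G,t)$ is the polytope defined by all such inequalities, and $\mathrm{cl}(G,t)$ is the minimum of the objective over it.

Thus $\mathrm{lp}\le\mathrm{cl}\le\mathrm{opt}$. The first value is the root bound of the final configuration in [1] under exact separation. The second takes into account every family in [1], and every other family that could be defined on a clique.

**Lemma 1.** *A point belongs to $CL(G,t)$ if and only if its restriction to each maximal clique $K$ belongs to $PS(K,t)$.*

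**Proof.** Any $t$-coloring of $K$ extends to $G$, by permuting the colors of a $t$-coloring of $G$. The $z$-variables outside $K$ can be set to 1. Hence $PS(K,t)$ is the projection of $PS(G,t)$ onto the variables of $K$. □

### 2.1. Related results

We refer to [2] for a survey of frequency assignment. Inapproximability of related models on arbitrary interference graphs is established in [3,4]. On arbitrary graphs it is also immediate for our problem, since $\mathrm{opt}(G,t)=0$ exactly when $t\ge2\chi(G)-1$. That argument gives nothing on interval graphs. Linear programming bounds from clique subproblems were evaluated computationally in [5], and facets of $PS(G,t)$ are studied in [1,6]. We know of no earlier worst-case ratio for (4)–(5), and of no earlier hardness result for this problem on interval graphs.

Several of our tools come from elsewhere. The networks of Section 4.1 follow the word problem used by Garey, Johnson, Miller and Papadimitriou [7] for circular-arc coloring, together with the encoding of satisfiability by disjoint paths of Even, Itai and Shamir [8]. The group in Section 4.2 comes from Margulis' construction of graphs of large girth [9]. Section 5 relies on the interpolation theorem of Gläser and Pfetsch [10] and on a circuit lower bound of Pudlák [11]. The clique packing in Section 3.1 is in the spirit of Greene's saturated partitions [12], and gluing cobipartite graphs along cliques, as in Section 3.3, was used for another purpose in [13].

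## 3. Strength of the clique inequalities

### 3.1. Proper interval graphs

**Theorem 1.** *If $G$ is a proper interval graph and $t\ge\omega$, then $\mathrm{opt}(G,t)\le2\,\mathrm{lp}(G,t)$. No smaller constant works for all $t$.*

**Proof.** Order the vertices by the left endpoints of a proper interval representation. Each vertex $v$ and its earlier neighbors form a clique $K_v$ of consecutive vertices. List the odd colors first, then $t$ if it is even, and then the remaining colors. Going through the vertices in order, give each one the first color of the list not used by an earlier neighbor. This is possible as $|K_v|\le t$.

Put $a(v)=0$ if the color of $v$ is odd, $a(v)=1$ if it is even and equal to $t$, and $a(v)=2$ otherwise. Every adjacency has an endpoint of even color. Since $G$ is claw-free, a vertex has at most two neighbors of any one color. Hence there are at most $2\sum_v a(v)$ adjacencies.

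If $a(v)>0$, then all odd colors and the color $t$ appear in $K_v$, so

$$\sum_{u\in K_v}a(u)=2|K_v|-t-1.$$

Select $K_v$ for the last vertex $v$ with $a(v)>0$, and repeat among the vertices preceding $K_v$. The selected cliques are disjoint and cover the support of $a$. Adding (6) over them gives $\sum_v a(v)\le\mathrm{lp}(G,t)$.

For the second statement, let $t\ge8$ and $V=[ht]$, and join two vertices when they differ by less than $t$. The color classes of any $t$-coloring are the residue classes modulo $t$, and any two of them span $2h-1$ edges. Thus $\mathrm{opt}(G,t)=(t-1)(2h-1)$.

Set $x\equiv1/t$, set $z=1$ on the edges $\{i,i+1\}$, and set $z=32/t^2$ on the other edges. Constraints (1) and (4) hold, and so does (5) when $|K|\le t/2$. If $|K|>t/2$, the left side of (5) is at most $2|K|-t$. Such a clique lies within $t$ consecutive vertices, so it contains at least $2|K|-t-1$ edges $\{i,i+1\}$. It also contains at least $\binom{|K|-1}{2}\ge t^2/32$ other edges, so (5) holds. Therefore $\mathrm{lp}(G,t)\le h(t+32)$, and the ratio tends to 2 as $h,t\to\infty$. □

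### 3.2. Interval graphs

We associate with each color $c$ the *domino* $\{c,c+1\}$, whose elements we call *cells*. Two colors are distinct and nonconsecutive exactly when their dominoes are disjoint. A *block* of a set of colors is a maximal subset of consecutive colors. If the colors of a clique $A$ form $\beta$ blocks, their dominoes cover $|A|+\beta$ cells.

**Definition 2.** A *probe* on a clique $A$ is a clique $B$ of $\lfloor(t-|A|)/2\rfloor$ new vertices, joined to all of $A$ and to nothing else. It is *clean* in a coloring if no adjacency has an endpoint in $B$.

If $A$ carries $M$ probes, then in any coloring with fewer than $M$ adjacencies one of them is clean.

**Lemma 2.** *Let $B$ be a probe on $A$.*

(i) *If $B$ is clean in a $(t+s)$-coloring, then the colors of $A$ form at most $s+2$ blocks.*

(ii) *Suppose that $A\ne\emptyset$ and $t-|A|$ is even. A $t$-coloring of $A$ extends to a $t$-coloring of $A\cup B$ with $B$ clean if and only if its colors form one block starting at an odd color.*

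**Proof.** The dominoes of a clean probe are pairwise disjoint and avoid the cells covered by $A$. Hence $|A|+\beta+2|B|\le t+s+1$, which gives (i). In (ii), this inequality forces $\beta=1$, and the dominoes of $B$ must tile all remaining cells. This is possible exactly when the number of cells below the block is even. □

**Theorem 2.** *Every interval graph with $\omega\le t$ satisfies $\mathrm{opt}(G,t)\le(4n/t)\,\mathrm{lp}(G,t)$. For every $t\ge4$ there are arbitrarily large interval graphs with $\omega\le t$, $\mathrm{cl}(G,t)\le6$ and $\mathrm{opt}(G,t)\ge2n/(3t)$.*

**Proof.** Let $d=2\omega-t-1$. If $d\le0$, the optimum is zero. Otherwise, assign the classes of an $\omega$-coloring by a random bijection to the $\omega$ colors $1,2,\dots,d+1,d+3,d+5,\dots,t$, which contain $d$ consecutive pairs. As $m\le(\omega-1)n$, the expected number of adjacencies is

$$md\Big/\binom{\omega}{2}\le\frac{2nd}{\omega}\le\frac{4nd}{t}.$$

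By (6), $d\le\mathrm{lp}(G,t)$.

For the second statement, let $M\ge2$. If $t$ is even, take a triangle $\{u,v,w\}$ and put $M$ probes on each of $\{u,v\}$ and $\{u,w\}$. If $t$ is odd, take a clique $\{o,u,v,w\}$ and put $M$ probes on each of $\{o\}$, $\{o,u,v\}$ and $\{o,u,w\}$. Both are interval graphs with $\omega\le t$ and $n\le3Mt/2$.

Suppose that a $t$-coloring has fewer than $M$ adjacencies, and apply Lemma 2(ii). For even $t$, each of $\{u,v\}$ and $\{u,w\}$ receives a pair $\{2i-1,2i\}$. For odd $t$, the color of $o$ is odd, so each of these sets receives the two colors just above it or the two just below it. In both cases the color of $u$ determines the pair. Then $v$ and $w$ have the same color, a contradiction. Hence $\mathrm{opt}(G,t)\ge M$.

To bound $\mathrm{cl}(G,t)$, consider the pairs $\{1,2\},\{3,4\}$ for even $t$. For odd $t$, consider $\{1,2\},\{4,5\}$ and give $o$ the color 3. Color $u,v$ by a random one of the two pairs in random order, and extend cleanly to their probes by Lemma 2(ii). Do the same for $u,w$, and fix a clean coloring of the probes on $\{o\}$. On the central clique, color $u,v,w$ by a random injection into the four colors.

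In each of these distributions, each of $u,v,w$ that occurs is uniform on the four colors. The marginals therefore define one vector $x$. Set $z=1$ on the central clique and $z=0$ elsewhere. By Lemma 1 this point is in $CL(G,t)$, and its value is at most 6. □

### 3.3. Perfect graphs

A perfect graph has a coloring without adjacencies when $2\omega-1$ colors are available. With one color fewer, the optimum can be arbitrarily larger than the clique closure bound for only $\omega+3$ colors.

**Theorem 3.** *For all $\omega\ge5$ and $M\ge1$ there is a perfect graph with clique number $\omega$ such that $\mathrm{cl}(G,\omega+3)\le\binom\omega2$ and $\mathrm{opt}(G,2\omega-2)\ge M$.*

**Proof.** Start with a clique $A$ of size $\omega$. Consider every family $\mathcal F$ of disjoint subsets of $A$ of size one or two, with at most two singletons. For each family add $M$ new cliques $B=\{b_F:F\in\mathcal F\}$, joining $b_F$ to $A\setminus F$. Each $G[A\cup B]$ is the complement of a forest and has clique number $\omega$. Gluing along the clique $A$ preserves perfection and the clique number.

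Let $t=\omega+3$. A clique with $l$ vertices in $A$ and $h$ outside $A$ satisfies $l+2h\le t-1$. Color the former $1,\dots,l$ and the latter $l+2,l+4,\dots,l+2h$, and apply a random cyclic shift modulo $t$. Only edges inside $A$ become adjacencies. By Lemma 1, the point with $x\equiv1/t$, $z=1$ inside $A$ and $z=0$ elsewhere is in $CL(G,t)$.

Now take a $(2\omega-2)$-coloring, and let $j$ be its number of adjacencies inside $A$. The dominoes of $A$ cover $2\omega-j$ of the $2\omega-1$ cells. So $j\ge1$, and $j-1$ cells are *free*. List the blocks of $A$ of size at least two in increasing order, and let $\rho\ge1$ be their number. Apart from their first and last vertices, they contain $j-\rho$ *inner* vertices. Form $\mathcal F$ from the following sets.

- For each $i<\rho$, take the first vertex of block $i$ together with the last vertex of block $i+1$. Take also the first vertex of block $\rho$ as a singleton. Deleting one such set $F$ from $A$ uncovers at most two cells, which are not consecutive. A domino avoiding those of $A\setminus F$ must therefore use a free cell.
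- Split the inner vertices into pairs and at most one singleton. Deleting one such set $F$ uncovers at most one cell, both of whose neighbors stay covered. A domino avoiding those of $A\setminus F$ must use two free cells.

If a clique $B$ of this family met no adjacency, its dominoes would be disjoint and would use at least $\rho+(j-\rho)=j$ free cells. This is impossible, so each of the $M$ copies meets an adjacency. □

## 4. Hard instances on interval graphs

The graphs of Theorem 2 defeat clique-supported cuts, but their optimum is easy to certify by branching. We now encode an arbitrary formula in an interval graph. The encoding must respect fractional solutions, and it must survive the addition of colors.

### 4.1. Switching networks

For a CNF formula $F$, let $S(F)$ be the polytope of the points $(\xi,\sigma)$ of the unit cube such that, for every clause $Q$,

$$\sum_{\ell\in Q}\sigma_{Q\ell}=1,\qquad \sigma_{Q\ell}\le\xi(\ell)\quad\forall\ell\in Q.$$

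Here $\xi(u)=\xi_u$ and $\xi(\neg u)=1-\xi_u$ for each variable $u$. The polytope has an integer point exactly when $F$ is satisfiable. We call an affine map *integral* if all its coefficients, including the constant terms, are integers.

**Definition 3.** A *network* on $[k]$ consists of seven partitions $\Pi_1,\dots,\Pi_7$ of $[k]$, whose classes are called *gates*, and a permutation $\pi$ of $[k]$. A *flow* is a sequence $X_0,\dots,X_7$ of nonnegative $k\times k$ matrices with row sums 1, such that $X_0=I$, $X_7(e,\pi(e))=1$ for all $e$, and

$$\sum_{e\in\Gamma}X_j(e,i)=\sum_{e\in\Gamma}X_{j-1}(e,i)\qquad\forall j\in[7],\ \Gamma\in\Pi_j,\ i\in[k].\tag{7}$$

An integer flow consists of permutation matrices. We read $X_j(e,i)=1$ as saying that token $i$ is at position $e$ after layer $j$. In each layer, tokens move only inside gates.

**Lemma 3.** *Given $F$, one can construct in polynomial time a network such that*

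(i) *an integral affine map sends every point of $S(F)$ to a flow, and*

(ii) *if there is an integer flow, then $F$ is satisfiable.*

**Proof.** Replace the occurrences of each variable $u$ that occurs $h\ge3$ times by new variables $u_1,\dots,u_h$, and add the clauses $\neg u_i\vee u_{i+1}$ cyclically. This preserves satisfiability. Setting $\xi_{u_i}=\xi_u$, and giving the literals of each new clause the $\sigma$-values $1-\xi_u$ and $\xi_u$, defines an integral affine map into the new polytope. We may thus assume that each literal occurs at most twice.

We build a digraph with nodes on levels $1,\dots,6$. An *item* is a variable or a clause. Each item $g$ has a node on level 1, entered by an arc $\mathrm{in}_g$ with no tail, and a node on level 6, left by an arc $\mathrm{out}_g$ with no head. Each occurrence of a literal has a *shared arc* with two new endpoints. These lie on levels 2 and 3 for the first occurrence of the literal, and on levels 4 and 5 for the second.

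We add the following *routes*, each completed to a directed path by new arcs of its own.

- For each clause $Q$ and $\ell\in Q$, a route goes from $\mathrm{in}_Q$ to $\mathrm{out}_Q$ through the shared arc of this occurrence. Its weight is $\sigma_{Q\ell}$.
- For each variable $u$ and $\ell\in\{u,\neg u\}$, a route goes from $\mathrm{in}_u$ to $\mathrm{out}_u$ through all shared arcs of $\ell$. Its weight is $1-\xi(\ell)$.

On $S(F)$, the route weights $\mu_P$ are nonnegative, sum to 1 for each item, and sum to at most 1 on each arc.

Identify the arcs with $[k]$. For $j\le6$, the arcs incident with each node of level $j$ form a gate of $\Pi_j$, and all other gates are singletons. In $\Pi_7$, the arcs $\mathrm{out}_g$ are singletons and all other arcs form one gate. Let $\pi$ exchange $\mathrm{in}_g$ with $\mathrm{out}_g$ for every $g$ and fix the other arcs.

For a route $P$ and $0\le j\le6$, obtain $Y^P_j$ from $I$ as follows: go through the nodes of $P$ of level at most $j$ in order, and at each one swap the rows of the two arcs of $P$ meeting there. Put

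$$X_j=I+\sum_P\mu_P\,(Y^P_j-I).$$

The negative entries of $Y_j^P-I$ equal $-1$ and lie at positions $(e,e)$ with $e\in P$, so $X_j\ge0$. By linearity, $X_j$ is doubly stochastic and (7) holds for $j\le6$. Moreover, $X_6(\mathrm{out}_g,\mathrm{in}_g)=1$ for every $g$. Let $X_7$ be the matrix of $\pi$. Then (7) holds for the singletons of $\Pi_7$, and the column sums give it for the large gate. This proves (i).

In an integer flow, token $\mathrm{in}_g$ must be on $\mathrm{out}_g$ after layer 6. A token that the gate of a node leaves on an incoming arc stays there through layer 6. So token $\mathrm{in}_g$ follows a directed path to $\mathrm{out}_g$, occupying each intermediate arc just after the layer of its tail. The paths of different items are therefore arc-disjoint.

The path of a variable follows one of its two routes, since leaving a route leads only to the last arc of a clause. Declare the literal of that route false. The path of a clause uses the shared arc of one of its literals, which must then be true. This proves (ii). □

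### 4.2. The interference graph

Fix a network on $[k]$, with $k\ge2$. We shall represent tokens by colors. Spare colors allow a coloring to violate the rules of the network, so we interleave many copies of it, in a different order for each layer. The probes will force some copy to obey the rules. The orders come from a group without short relations. Put

$$D=36k(k+2)+1.$$

**Lemma 4.** *One can construct, in time polynomial in $k$, a group $H$ of size polynomial in $k$ and elements $g_1,\dots,g_{k+7}$ of order at least $D$ with the following property. If a product of at most 16 factors $g_j^b$ with $|b|<D$ is trivial in $H$, then it is trivial in the free group on these symbols.*

**Proof.** The matrices

$$U=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad L=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$

freely generate a free group [14]. Hence so do the conjugates $g_j=U^jLU^{-j}$. For $j\le k+7$ and $|b|<D$, the maximum absolute row sum of $g_j^b$ is at most $\lambda=(2k+15)^2(2D+1)$. Let $q=\lambda^{16}+2$ and $H=SL_2(\mathbb Z/q\mathbb Z)$. As $q$ is odd, each $g_j$ has order $q$ in $H$. A product of at most 16 factors has entries of absolute value at most $q-2$. If it is congruent to $I$ modulo $q$, it equals $I$. □

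Write $f_i=g_{7+i}$ for $i\in[k]$, and let

$$N=k|H|,\qquad t=3N.$$

The graph will have $8N$ vertices called *pieces*. The piece $(r,e,j)$ has *copy* $r\in H$, position $e\in[k]$ and *generation* $j\in\{0,\dots,7\}$. Pieces are created and removed in a sequence of *steps*, each of which is an *event* or is idle.

A *sweep along $g$* goes through the cosets $r\langle g\rangle$ one at a time. It visits the elements of a coset in the order $r,rg,rg^2,\dots$, and makes $D$ idle steps after each coset. There are nine phases.

- *Phase 0* consists of sweeps along $f_1,\dots,f_k$. In the sweep along $f_i$, the visit to $r$ is one event, which creates $(r,i,0)$. Let $h(r,i)\in[N]$ be the rank of this event.
- *Phase $j$*, for $j\in[7]$, is one sweep along $g_j$. The visit to $r$ has one event for each gate $\Gamma\in\Pi_j$. This event removes $(r,e,j-1)$ and creates $(r,e,j)$ for all $e\in\Gamma$.
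- *Phase 8* removes the pieces $(r,e,7)$, one per event, in decreasing order of $h(r,\pi(e))$. It thus consists of $k$ reversed sweeps, and the one along $f_i$ removes the pieces with $\pi(e)=i$. Again, $D$ idle steps follow each coset.

Each phase has at most $N$ events and at most $N$ idle steps, so there are at most $18N$ steps. Every phase ends with $D$ idle steps. We shall use the following property several times.

> (∗) Two events fewer than $D$ steps apart belong to the same sweep. If this sweep is along $g$, their copies satisfy $r'=rg^b$ for some $|b|<D$.

**Definition 4.** Let $A_p$ be the set of pieces present after step $p$. The graph $G_M$ is obtained by making each $A_p$ a clique and putting $M$ probes on it, for every step $p$.

This is an interval graph. A piece that lies in $A_p,\dots,A_{p'}$ is represented by $[p-\frac13,p'+\frac13]$, and the probes of step $p$ by distinct points near $p$. Its maximal cliques are the sets $A_p\cup B$, where $B$ is a probe of step $p$. Since $\max_p|A_p|=N$, we have $\omega=2N$ and $t=3\omega/2$. Also,

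$$M\le n\le 8N+27N^2M\le35N^2M.\tag{8}$$

**Proposition 1.** *An integral affine map sends every flow to a point of $CL(G_M,t)$ of objective value at most $8N^2$.*

**Proof.** Give the piece $(r,e,j)$ the $x$-value $X_j(e,i)$ on the color $h(r,i)$ for each $i\in[k]$, and zero on all other colors. Color each probe of step $p$ with $|A_p|+2,|A_p|+4,\dots$. Set $z=1$ on the edges between pieces and $z=0$ elsewhere. A piece has fewer than $N$ neighboring pieces when it is created, so the value is at most $8N^2$.

For each $p$, the $x$-values of $A_p$ on the colors $1,\dots,|A_p|$ form a doubly stochastic matrix. In phases 0 and 8 it is a permutation matrix, by the order of the events. In the other phases each event preserves the column sums, by (7). By Birkhoff's theorem the matrix is a convex combination of colorings of $A_p$ with these colors, and the probes of step $p$ are clean in all of them. Lemma 1 completes the proof. □

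**Proposition 2.** *If $G_M$ has a $(t+k)$-coloring with fewer than $M$ adjacencies, then the network has an integer flow.*

**Proof.** Call a color *busy* at step $p$ if it appears in $A_p$. By Lemma 2(i), the busy colors form at most $k+2$ blocks at each step. Call $c\in[t+k]$ *steady* if there are fewer than $D$ steps at which exactly one of $c$ and $c+1$ is busy. At a given step this happens for at most $2(k+2)$ values of $c$. The number of colors that are not steady is thus at most

$$\frac{18N\cdot2(k+2)}{D}<|H|.$$

The pieces of generation 0 form a clique, so their colors are distinct. Hence there is a copy $r$ whose $k$ pieces of generation 0 all have steady colors. Fix $i\in[k]$ and let $c$ be the color of $(r,i,0)$.

**Claim 1.** *The color $c+1$ is given to $(rf_i^b,i,0)$ for some $0<|b|<D$.*

The color $c$ is busy during the last $D$ steps of phase 0. So $c+1$ is busy at one of them, and it is given to a piece of generation 0. From the creation of the first of these two pieces until the creation of the second, exactly one of the colors is busy. The two events are therefore fewer than $D$ steps apart, and (∗) gives the claim.

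**Claim 2.** *There are integers $a_1,\dots,a_7,a'_1,\dots,a'_7$ of absolute value less than $D$ with the following property. Put $w_j=g_1^{a_1}\cdots g_j^{a_j}$ and $w'_j=g_1^{a'_1}\cdots g_j^{a'_j}$. For $0\le j\le7$, the colors $c$ and $c+1$ are given to pieces of generation $j$ in the copies $rw_j$ and $rf_i^bw'_j$, respectively.*

The case $j=0$ is Claim 1. Assume the statement for $j-1$, and let $p\le p'$ be the steps of phase $j$ at which the two pieces are removed. If $p'-p<D$, then (∗) gives

$$w_{j-1}g_j^a=f_i^bw'_{j-1}$$

in $H$, for some $|a|<D$. By Lemma 4 this also holds in the free group. That is impossible, as $f_i$ occurs in just one factor and $b\ne0$. Hence $p'\ge p+D$.

The color of the second piece is thus busy at steps $p,\dots,p+D-1$. By steadiness, the color of the first piece is busy at one of these steps. The piece that carries it was not present at step $p-1$, so it is created during these steps. By (∗), it has generation $j$, and its copy is that of the first piece multiplied on the right by $g_j^a$, for some $|a|<D$.

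This new piece remains present until the end of phase $j$, and in particular at steps $p',\dots,p'+D-1$. The same argument now applies to the color of the second piece. This proves the claim.

**Claim 3.** *All $a_j$ are zero, and the piece of generation 7 with color $c$ is $(r,e,7)$ with $\pi(e)=i$.*

Let $(rw_7,e,7)$ be this piece. Nothing is created in phase 8, so by steadiness the pieces with colors $c$ and $c+1$ are removed fewer than $D$ steps apart. By (∗),

$$w_7\,f_{\pi(e)}^{\,a}=f_i^b\,w'_7$$

for some $|a|<D$. This relation has 16 factors, so it holds in the free group. After deleting the factors with exponent zero, both sides are reduced words. The right side begins with a nonzero power of $f_i$, so the left side does too. Hence $a_1=\dots=a_7=0$ and $\pi(e)=i$, as claimed.

The claims hold for every $i\in[k]$. Therefore the $k$ pieces in each generation of copy $r$ carry exactly the $k$ colors of its generation 0. Define $X_j(e,i)=1$ if $(r,e,j)$ and $(r,i,0)$ have the same color, and $X_j(e,i)=0$ otherwise. These are permutation matrices with $X_0=I$, and $X_7(e,\pi(e))=1$ by Claim 3.

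Before and after each event of phases 1 to 7, exactly $k$ pieces of copy $r$ are present. They are pairwise adjacent, so they carry all $k$ colors. Each event of this copy thus creates pieces with the same set of colors as the pieces it removes. This is (7). □

### 4.3. Hardness of approximation

Since $t$ is bounded by a fixed polynomial in $k$, there is an absolute constant $\gamma>0$ such that $\lceil t^\gamma\rceil\le k$ for all $k\ge2$. We fix this constant.

**Theorem 4.** *For every $\varepsilon\in(0,\frac12)$, given an $n$-vertex interval graph $G$ and $t=3\omega/2$, it is $\mathcal{NP}$-hard to distinguish*

$$\mathrm{opt}(G,t)\le n^{\varepsilon}\qquad\text{from}\qquad \mathrm{opt}\bigl(G,t+\lceil t^\gamma\rceil\bigr)\ge n^{1-\varepsilon}.$$

**Proof.** Given a CNF formula $F$, construct the network of Lemma 3 and the graph $G_M$ with $M=(35N^2)^{\lceil1/\varepsilon\rceil}$. This takes polynomial time. By (8), $n^\varepsilon\ge35N^2$ and $M\ge n^{1-\varepsilon}$.

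If $F$ is satisfiable, Lemma 3(i) and Proposition 1 give an integer point of $CL(G_M,t)$ of value at most $n^\varepsilon$. It satisfies (1)–(3), so it is a feasible solution. If $F$ is unsatisfiable, Lemma 3(ii) and Proposition 2 give $\mathrm{opt}(G_M,t+k)\ge M$. The optimum does not increase with the number of colors, so the theorem follows. □

## 5. The size of branch-and-cut trees

Theorem 4 assumes $\mathcal P\neq\mathcal{NP}$ to exclude an algorithm, and it says nothing about cuts that are hard to separate. In this section we give a bound that is unconditional and charges nothing for separation.

**Definition 5.** A *branch-and-cut run of width $w$* maintains a list of polytopes, initially consisting of $CL(G,t)$. Each step takes a polytope $P$ of the list and performs one of the following operations.

- *Branching.* Replace $P$ by $P\cap\{a^\top y\le b\}$ and $P\cap\{a^\top y\ge b+1\}$, where $y=(x,z)$ and $a,b$ are integral.
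- *Split cut.* Add to $P$ a rational inequality that is valid for both of these sets, for some such $a,b$.
- *Subgraph cut.* Add to $P$ a rational inequality that is valid for $PS(G[W],t)$, where $|W|\le w$.

The *bound* of the run is the minimum of the objective over the polytopes of the final list.

The bound of the algorithm in [1] is at most that of the run with the same branchings. Indeed, its cuts are clique-supported and it branches on $x$-variables only. Its variable fixings are implied by the model, except for setting $z_{vw}=0$ when $v$ and $w$ have fixed nonconsecutive colors. By Lemma 1, this change keeps a point in $CL(G,t)$.

A *refutation* of a polytope is a tree of branchings in which all leaves are empty. We need two published results.

(A) [10, Theorem 4]. Consider a system with integer coefficients in $d$ binary variables that has no integer solution. Suppose that it consists of two subsystems of $\le$-inequalities, and that their common variables have nonnegative coefficients in one and nonpositive coefficients in the other. If its linear relaxation has a refutation with $T$ leaves, then a monotone real circuit of size $2^{O(\log d\cdot\log(dT))}$ separates the binary values of the common variables that extend to a binary solution of the first subsystem from those that extend to one of the second.

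(B) [11], as stated in [10, Theorem 2]. Let $\kappa=\lfloor\frac18(\nu/\log\nu)^{2/3}\rfloor$. A monotone real circuit separating the $\nu$-vertex graphs with a $\kappa$-clique from the $(\kappa-1)$-colorable ones has size $2^{\Omega((\nu/\log\nu)^{1/3})}$.

**Lemma 5.** *For all large $\nu$ there is an unsatisfiable formula $F_\nu$, of size polynomial in $\nu$, such that every refutation of $S(F_\nu)$ has at least $2^{\nu^{1/4}}$ leaves.*

**Proof.** Take the usual clique–coloring formula, with a variable $e_{uv}$ for each pair in $[\nu]$. Its clique part has the clauses

$$\bigvee_{u}\alpha_{iu},\qquad\neg\alpha_{iu}\vee\neg\alpha_{ju},\qquad\neg\alpha_{iu}\vee\neg\alpha_{jv}\vee e_{uv},$$

for distinct $i,j\in[\kappa]$ and distinct $u,v\in[\nu]$. Its coloring part has the clauses

$$\bigvee_{i<\kappa}\beta_{ui},\qquad\neg\beta_{ui}\vee\neg\beta_{vi}\vee\neg e_{uv},$$

for $i\in[\kappa-1]$ and distinct $u,v\in[\nu]$.

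The two parts of $S(F_\nu)$ share only the edge variables. These occur as $\sigma-\xi_e\le0$ in the clique part and as $\sigma+\xi_e\le1$ in the coloring part. By (A) and (B), a refutation with $T$ leaves satisfies

$$\log\nu\cdot\log(\nu T)=\Omega\bigl((\nu/\log\nu)^{1/3}\bigr),$$

which gives the statement. □

**Theorem 5.** *For every $\varepsilon\in(0,\frac12)$ there are $\delta>0$ and infinitely many interval graphs $G$ such that, with $t=3\omega/2$,*

(i) $\mathrm{opt}(G,t)\ge\mathrm{opt}(G,t+\lceil t^\gamma\rceil)\ge n^{1-\varepsilon}$, *and*

(ii) *every branch-and-cut run for $(G,t)$ with width at most $n^\delta$ and at most $2^{n^\delta}$ steps has bound at most $n^\varepsilon$.*

**Proof.** Let $G$ be the graph built from $F_\nu$ in the proof of Theorem 4. Then (i) holds. As $n$ is polynomial in $\nu$, we can fix $\delta>0$ with $n^{2\delta}\le\nu^{1/5}$ for all large $\nu$. By Lemma 3(i) and Proposition 1, an integral affine map $\Phi$ sends $S(F_\nu)$ to points of $CL(G,t)$ of value at most $n^\varepsilon$.

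Suppose that a run as in (ii), of width $w$, has bound greater than $n^\varepsilon$. We first replace its cuts by branchings. Scale a cut to $a^\top y\le b$ with integer data, and branch on it. The first child is the polytope with the cut added, so it remains to refute the second child.

For a split cut, one branching on its defining disjunction suffices. For a subgraph cut, branch on the variables of $G[W]$ one by one, stopping at empty nodes. The depth is at most $wt+w^2$, and by (1) there are at most $(t+1)^w2^{w^2}$ nonempty nodes at each depth. A point with all these variables fixed restricts to a feasible solution on $G[W]$, so it satisfies the cut and cannot lie in the second child. Thus all the new leaves are empty.

Since $t\le n$, we obtain a tree of branchings on $CL(G,t)$ with $2^{O(n^{2\delta})}$ leaves, none of which contains a point of value at most $n^\varepsilon$. Substitute $y=\Phi(\xi,\sigma)$ in every branching. As $\Phi$ is integral, the result is a tree of branchings on $S(F_\nu)$. A point in one of its leaves would be sent by $\Phi$ to a point of value at most $n^\varepsilon$ in the corresponding original leaf. Hence all its leaves are empty. This is a refutation with $2^{O(\nu^{1/5})}$ leaves, contradicting Lemma 5 for large $\nu$. □

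## 6. Conclusions and future work

We have determined the worst-case strength of the two main families of [1] on proper interval graphs and, up to a constant factor, on interval graphs. On the latter class, with $t$ unbounded, the exponent in the elementary ratio $O(n)$ is optimal for polynomial algorithms unless $\mathcal P=\mathcal{NP}$. It is also optimal, unconditionally, for branch-and-cut runs within the limits of Theorem 5.

The growth of $t$ in Theorem 4 is necessary, since for fixed $t$ the problem on interval graphs is solved by dynamic programming over the maximal cliques. Our constants $\gamma$ and $\delta$ are small and we have not optimized them. These are worst-case results, and they leave room for new cuts to help on practical instances.

We leave open whether the problem can be solved exactly in polynomial time on proper interval graphs. The tight example in Theorem 1 has $t=\omega$, and we also do not know the exact ratio when $t>\omega$, or when the remaining families of [1] are added.

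## References

[1] D. Delle Donne, J. Marenco, A branch-and-cut algorithm for the minimum-adjacency vertex coloring problem, Discrete Optimization 8 (2011) 540–554.

[2] K. Aardal, S. van Hoesel, A. Koster, C. Mannino, A. Sassano, Models and solution techniques for frequency assignment problems, Annals of Operations Research 153 (2007) 79–129.

[3] R. Borndörfer, A. Eisenblätter, M. Grötschel, A. Martin, Frequency assignment in cellular phone networks, Annals of Operations Research 76 (1998) 73–93.

[4] G. Aggarwal, T. Feder, R. Motwani, A. Zhu, Channel assignment in wireless networks and classification of minimum graph homomorphism, ECCC Report TR06-040, 2006.

[5] R. Montemanni, D.H. Smith, S.M. Allen, Lower bounds for fixed spectrum frequency assignment, Annals of Operations Research 107 (2001) 237–250.

[6] D. Delle Donne, J. Marenco, Facets of the minimum-adjacency vertex coloring polytope, Technical Report, Universidad Nacional de General Sarmiento, 2010.

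[7] M.R. Garey, D.S. Johnson, G.L. Miller, C.H. Papadimitriou, The complexity of coloring circular arcs and chords, SIAM Journal on Algebraic and Discrete Methods 1 (1980) 216–227.

[8] S. Even, A. Itai, A. Shamir, On the complexity of timetable and multicommodity flow problems, SIAM Journal on Computing 5 (1976) 691–703.

[9] G.A. Margulis, Explicit constructions of graphs without short cycles and low density codes, Combinatorica 2 (1982) 71–78.

[10] M. Gläser, M.E. Pfetsch, Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation, in: Proceedings of SODA 2024. Theorem numbers refer to arXiv:2308.04320.

[11] P. Pudlák, Lower bounds for resolution and cutting plane proofs and monotone computations, Journal of Symbolic Logic 62 (1997) 981–998.

[12] C. Greene, Some partitions associated with a partially ordered set, Journal of Combinatorial Theory, Series A 20 (1976) 69–79.

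[13] P. Charbit, I. Penev, S. Thomassé, N. Trotignon, Perfect graphs of arbitrarily large clique-chromatic number, Journal of Combinatorial Theory, Series B 116 (2016) 456–464.

[14] I.N. Sanov, A property of a representation of a free group, Doklady Akademii Nauk SSSR 57 (1947) 657–659.
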